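# Robust spline estimators in partially linear additive models with many knots

Claude

*Autonomous unpublished manuscript*

**Abstract.** A partially linear additive model can be fitted robustly by expanding the additive components in $B$-splines and computing an $MM$-regression estimator. The estimator of the linear coefficients is known to be asymptotically normal when the spline space has dimension $K=O(n^{1/3})$. We extend this limit law to $K=o(n)$. The result concerns the global minimizer of the bounded loss, with the scale estimated from the same sample. It requires two moments of the linear covariates and an absolutely continuous error density, but no density, eigenvalue or leverage condition on the spline design. With enough knots, the additive components need only be measurable. We also obtain a chi-square limit for the likelihood-ratio-type statistic, and we show that $K=o(n)$ is necessary for the linear expansion of the estimator.

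## 1 Introduction

In a partially linear additive model, one observes independent copies $(Y_i,\mathbf Z_i,\mathbf X_i)$, $1\le i\le n$, of a vector satisfying
$$Y=\boldsymbol\beta^T\mathbf Z+\eta(\mathbf X)+\sigma\varepsilon,\qquad \eta(\mathbf X)=\mu+\sum_{j=1}^p\eta_j(X_j),\tag{1}$$
where $\boldsymbol\beta\in\mathbb R^q$, $\sigma>0$ and $\varepsilon$ is independent of the covariates. Replacing $\eta$ by an element of a spline space of dimension $K$ gives a linear regression with $K$ nuisance coefficients. For least squares, Donald and Newey (1994) showed that $K/n\to0$, with a bound on the approximation errors, yields the usual limit law for the estimator of $\boldsymbol\beta$. Cattaneo *et al.* (2018) showed that the variance increases when $K$ is proportional to $n$.

To resist both vertical outliers and high-leverage points, Boente and Martínez (2021) combined $B$-splines with the $MM$-estimators of Yohai (1987), whose loss is bounded. Their Theorem 4.1 gives asymptotic normality when each $\eta_j$ has smoothness $r_j\ge1$ and is fitted with about $n^{1/(2r_j+1)}$ knots, so that $K=O(n^{1/3})$. It assumes that $\mathbb E(\mathbf Z|\mathbf X)$ is additive and as smooth as $\eta$, and that $\mathbf Z$ has six or ten moments. Variable selection in the same model is treated in Boente and Martínez (2024).

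Results for linear models of growing dimension do not close the gap with least squares. They cover general contrasts, but restrict the design. Smucler (2019) proved asymptotic normality of $S$- and $MM$-estimators essentially when $K^3/n\to0$. Portnoy (1985) requires $(K\log n)^{3/2}/n\to0$, and Mammen (1989) requires the largest leverage to be $o(n^{-1/3}(\log n)^{-2/3})$. For a non-convex loss, these two results concern a root of the estimating equations, which need not be the minimizer. For $K$ proportional to $n$, Lei *et al.* (2018) and Louart (2026) rely on strong convexity, while the analysis of non-convex losses in Montanari and Saeed (2026) assumes Gaussian covariates.

We show that $MM$-estimators tolerate the same growth $K=o(n)$ as least squares, whatever the distribution of $\mathbf X$. The usual argument bounds the score uniformly over a neighbourhood of $\eta$ and leaves a remainder of order $K/\sqrt n$. We instead bound the score over the *near-minimizers* of the objective. To do so, we move the errors along a Markov chain that preserves their law. The expected optimal value cannot change along the chain, whereas a rich set of near-minimizers would force it to change. Studying near-optimal states through a stationary perturbation is an idea familiar from disordered systems (Chatterjee, 2014), and our one-step identity is a discrete relative of that of Stein (1981).

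Section 2 defines the estimators and Section 3 gives their rate of convergence. The main theorem and its sharpness are the subject of Section 4. Section 5 discusses limitations, and the Appendix contains the proofs.

## 2 The robust estimators

### 2.1 Preliminaries

Let $\mathcal S_n$ be a linear space of measurable functions of $\mathbf x$, of dimension at most $K=K_n\ge1$. The main example is the space of additive splines, constants included. The space may depend on $\mathbf X_1,\dots,\mathbf X_n$, as with knots at sample quantiles, but not on the other data.

The dimension $q$, the scale $\sigma$, the error law and the losses are fixed. The number $p$, the parameters $\boldsymbol\beta$ and $\eta$, and the law of $(\mathbf Z,\mathbf X)$ may change with $n$. We assume $\mathbb E\|\mathbf Z\|<\infty$ and write
$$\mathbf h^*(\mathbf X)=\mathbb E(\mathbf Z|\mathbf X),\qquad \mathbf U=\mathbf Z-\mathbf h^*(\mathbf X),\qquad \tau(u)=\min(u^2,1).$$

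### 2.2 The $MM$-estimators

For $(\mathbf b,g)\in\mathbb R^q\times\mathcal S_n$, let $r_i(\mathbf b,g)=Y_i-\mathbf b^T\mathbf Z_i-g(\mathbf X_i)$. Take bounded losses $\rho_0,\rho_1$ and constants $m_n$ with $m_n/n\to\mathbb E\rho_0(\varepsilon)$, which allows for the usual degrees-of-freedom correction. The $S$-scale is
$$\widehat\sigma=\inf\Big\{s>0:\ \sum_{i=1}^n\rho_0\big(r_i(\mathbf b,g)/s\big)\le m_n\text{ for some }(\mathbf b,g)\Big\}.\tag{2}$$
Given a scale estimator $\widehat\sigma$, put $L_n(\mathbf b,g)=\sum_i\rho_1(r_i(\mathbf b,g)/\widehat\sigma)$. We consider any $(\widehat{\boldsymbol\beta},\widehat\eta)\in\mathbb R^q\times\mathcal S_n$ such that
$$L_n(\widehat{\boldsymbol\beta},\widehat\eta)\le\inf_{\mathbf b,g}L_n(\mathbf b,g)+o_P(1).\tag{3}$$
This includes the estimators of Boente and Martínez (2021) and, for $\rho_1=\rho_0$, the $S$-estimators.

## 3 Consistency results

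We use the following assumptions. In **C2**, $\rho$ stands for $\rho_1$, and also for $\rho_0$ whenever we require $\widehat\sigma$ to be the scale (2).

**C1** The error has an even density $f$, non-increasing on $(0,\infty)$ and strictly decreasing on some interval $(0,u_0)$.

**C2** $\rho$ is even and non-decreasing on $[0,\infty)$, vanishes only at $0$, and has supremum 1. The functions $\psi=\rho'$, $\psi'$ and $\zeta(u)=u\psi(u)$ are bounded, and $\psi'$ is uniformly continuous.

**C3** $K/n\to0$. There are constants $a_n\to0$ and $\eta_n\in\mathcal S_n$, depending on the data only through the $\mathbf X_i$, such that $n^{-1}\sum_i\tau(\eta(\mathbf X_i)-\eta_n(\mathbf X_i))=O_P(a_n^2)$.

**C4** $\|\mathbf U\|^2$ is uniformly integrable and $\mathbb E\,\mathbf U\mathbf U^T\to\mathbf A$, a non-singular matrix.

**C5** $\widehat\sigma\to\sigma$ in probability.

**Remark 3.1.** Tukey's bisquare loss satisfies **C2**. For a fixed covariate law, **C4** holds when $\mathbb E\|\mathbf Z\|^2<\infty$ and $\mathbf A=\mathbb E\operatorname{Var}(\mathbf Z|\mathbf X)$ is non-singular. The law of $\mathbf X$ may be singular, the spline design may be rank deficient, and some leverages may equal one.

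The rate of convergence is expressed through
$$\delta_n^2=a_n^2+\frac Kn\log\frac{en}K .$$

**Theorem 3.1.** *Assume **C1** to **C3**. Then the scale (2) satisfies **C5**. For any scale satisfying **C5**,*
$$\frac1n\sum_{i=1}^n\tau\big((\widehat{\boldsymbol\beta}-\boldsymbol\beta)^T\mathbf Z_i+\widehat\eta(\mathbf X_i)-\eta(\mathbf X_i)\big)=O_P(\delta_n^2).$$
*If **C4** also holds, then $\|\widehat{\boldsymbol\beta}-\boldsymbol\beta\|=O_P(\delta_n)$.*

## 4 Asymptotic normality of the regression estimators

Two further assumptions are needed.

**N1** There is $\mathbf h_n\in\mathcal S_n^q$, depending on the data only through the $\mathbf X_i$, such that $\mathbf d_i=\mathbf h^*(\mathbf X_i)-\mathbf h_n(\mathbf X_i)$ satisfy
$$\min\Big\{\delta_n\Big(\sum_i\|\mathbf d_i\|^2\Big)^{1/2},\ n^{-1/2}\sum_i\|\mathbf d_i\|\Big\}=o_P(1).$$

**N2** At least one of the following holds.

- (a) $f$ is absolutely continuous on $\mathbb R$, and $\widehat\sigma$ is the scale (2).
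- (b) **C5** holds and, for some $\nu>2$, $\sup_n\mathbb E\|\mathbf U\|^\nu<\infty$ and $K\delta_n^{2-4/\nu}\log n\to0$.

**Remark 4.1.** The main case is **N2**(a), which puts no further restriction on $K$. It covers normal, Laplace, Student and Cauchy errors.

Case (b) is included so that our theorem contains Theorem 4.1 of Boente and Martínez (2021), whose proof takes $\psi_1''$ bounded. In their setting $K=O(n^{1/3})$, while $a_n$ and $\max_i\|\mathbf d_i\|$ are $O(n^{-1/3})$. Hence **N1** holds, and **N2**(b) needs only a moment of order $\nu>4$.

**Theorem 4.1.** *Assume **C1** to **C4**, **N1** and **N2**. Then $\mathbb E\psi_1'(\varepsilon)>0$ and*
$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)=\frac{\sigma}{\mathbb E\psi_1'(\varepsilon)}\,\mathbf A^{-1}\frac1{\sqrt n}\sum_{i=1}^n\psi_1(\varepsilon_i)\mathbf U_i+o_P(1).\tag{4}$$
*Consequently,*
$$\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)\xrightarrow{D}N\Big(\mathbf 0,\ \sigma^2\frac{\mathbb E\psi_1^2(\varepsilon)}{\{\mathbb E\psi_1'(\varepsilon)\}^2}\mathbf A^{-1}\Big).$$
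*Moreover, with $\widehat\varepsilon_i=r_i(\widehat{\boldsymbol\beta},\widehat\eta)/\widehat\sigma$,*
$$\frac{2\sum_i\psi_1'(\widehat\varepsilon_i)}{\sum_i\psi_1^2(\widehat\varepsilon_i)}\Big\{\inf_{g\in\mathcal S_n}L_n(\boldsymbol\beta,g)-L_n(\widehat{\boldsymbol\beta},\widehat\eta)\Big\}\xrightarrow{D}\chi^2_q.\tag{5}$$

Inverting (5) gives confidence regions for $\boldsymbol\beta$ without estimating $\mathbf h^*$ or $\mathbf A$.

### 4.1 The admissible number of knots

The next result makes the approximation conditions explicit for splines.

**Corollary 4.2.** *Let $p$, $\eta$ and the covariate law be fixed, with $\mathbf X\in[0,1]^p$ and $\mathbf h^*(\mathbf x)=\sum_j\mathbf h^*_j(x_j)$. Use additive splines of order $\ell\ge2$, with $k=o(n)$ non-random knots per coordinate and spacings $O(1/k)$. Assume **C1**, **C2**, **C4** and **N2**(a). Then the conclusions of Theorem 4.1 hold in each of the following cases, where $0<r\le\ell$ and $1/2<r^*\le\ell$.*

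| | $\eta_j$ | $\mathbf h_j^*$ | Knots |
|---|---|---|---|
| (i) | Hölder of order $r$ | Hölder of order $r^*$ | $k^{r+r^*}/\sqrt n\to\infty$ |
| (ii) | measurable | Hölder of order $r^*$ | $k^{r^*}/\sqrt n\to\infty$ |
| (iii) | measurable | of bounded variation, with $X_j$ having a bounded density | $k/\sqrt n\to\infty$ |
| (iv) | measurable | affine | $k\to\infty$ |

Case (iv) includes independent $\mathbf Z$ and $\mathbf X$. Case (iii) includes Model 6 in the simulations of Boente and Martínez (2021), where $\mathbf h^*$ has a jump and their theorem does not apply.

The upper limit $k=o(n)$ cannot be improved, for any loss satisfying **C2**.

**Proposition 4.3.** *Let $\varepsilon\sim N(0,1)$, and let $\mathbf Z$ be independent of $\mathbf X$, with a fixed law and non-singular covariance $\mathbf A$. Suppose that an estimator satisfies (4) and is unchanged when the $Y_i$ are replaced by $Y_i+g(\mathbf X_i)$, for any $g\in\mathcal S_n$. Then $\mathcal V=\{(g(\mathbf X_i))_{i\le n}:g\in\mathcal S_n\}$ satisfies $\mathbb E\dim\mathcal V=o(n)$. In particular, if $X_1$ is uniform on $[0,1]$ and $\mathcal S_n$ contains the splines in $x_1$ of order $\ell$ with $k$ equispaced knots, then $k=o(n)$.*

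The $MM$-estimator has this invariance whenever ties are broken invariantly.

## 5 Final comments

Theorem 4.1 and Proposition 4.3 identify $o(n)$ as the exact limit on the number of knots for the expansion (4). Three limitations remain. First, **N1** keeps the requirement that $\mathbf h^*$ be approximable in $\mathcal S_n$, so a non-additive $\mathbf h^*$ calls for a larger basis. Second, knots selected from the responses, for instance by a robust $BIC$, are not covered. Third, the theorem concerns approximate global minimizers and says nothing on how to compute them.

## A Appendix

Dividing $Y$ by $\sigma$, we assume $\sigma=1$. The letters $c,C$ denote positive constants, "w.h.p." means with probability tending to one, and $\xi_i$ are independent uniform signs. Put $J=[1/2,2]$ and $\boldsymbol\varepsilon=(\varepsilon_i)_{i\le n}$. For $x,y\in\mathbb R^n$, let
$$N(x)=\Big\{\sum_i\tau(x_i)\Big\}^{1/2},\qquad Q(y,x,s)=\sum_i\rho\Big(\frac{y_i-x_i}s\Big).$$
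The function $N$ is subadditive and $N(x)\le\|x\|$. The loss $\rho$ is either $\rho_0$ or $\rho_1$, and a subscript $0$ indicates the former.

All suprema below can be restricted to countable dense sets. When we select a maximizer, we mean a measurable approximate one, with the tolerance then sent to zero.

### A.1 Proof of Theorem 3.1

We begin with two standard lemmas.

**Lemma A.1.** *Under **C1** and **C2**, $\lambda=\mathbb E\psi'(\varepsilon)>0$ and $\inf_{s\in J}\mathbb E\zeta(\varepsilon/s)>0$. Hence $\mathbb E\rho(\varepsilon/s)$ is strictly decreasing on $J$. Moreover, $\Phi_s(u)=\mathbb E\rho((\varepsilon-u)/s)-\mathbb E\rho(\varepsilon/s)$ satisfies $c\tau(u)\le\Phi_s(u)\le C\tau(u)$ for $u\in\mathbb R$ and $s\in J$.*

*Proof.* By Khinchin's representation, $\varepsilon$ is uniform on $[-H,H]$ given a variable $H>0$ with law $-2h\,df(h)$. This law charges every subinterval of $(0,u_0)$. On $(0,\infty)$, $\psi$ is continuous, non-negative, and positive at points arbitrarily close to $0$. Therefore $\mathbb E\zeta(\varepsilon/s)>0$ and, for $u\ge0$,
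$$\Phi_s'(u)=\mathbb E\frac{\rho((H+u)/s)-\rho((H-u)/s)}{2H}\ge0,\qquad \Phi_s''(0)=\frac{\mathbb E\psi'(\varepsilon/s)}{s^2}=\mathbb E\frac{\psi(H/s)}{sH}>0.$$
The claims follow because $J$ is compact, $\Phi_s$ is even and at most 1, and $\Phi_s''(u)$ is bounded and jointly continuous. ∎

**Lemma A.2.** *Let $\mathcal L\subset\mathbb R^n$ be a subspace of dimension at most $D\ge1$, let $\varphi\in\{\rho,\psi,\tau\}$, and let $\sum_ic_i^2\le B^2$. Let $\mathcal H$ be a set of vectors $(c_i\{\varphi(x_i)-\varphi(x_i')\})_i$ with $x,x'\in\mathcal L$, all of norm at most $r$. Then*
$$\mathbb E\sup_{h\in\mathcal H}\Big|\sum_i\xi_ih_i\Big|\le Cr\sqrt{D\log(e+B/r)}.$$

*Proof.* Regard $\mathcal L$ as a class of functions on $\{1,\dots,n\}$. Its composition with a monotone function bounded by $M$ has $L^2(\pi)$ covering number at most $(CM/\vartheta)^{CD}$ at radius $\vartheta\le M$, for every probability $\pi$ (van der Vaart and Wellner, 1996, Lemmas 2.6.15 and 2.6.18 and Theorem 2.6.7).

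Both $\rho$ and $\tau$ are sums of two bounded monotone functions. The function $\psi$ is Lipschitz, and truncating its argument at $\pm1/\vartheta$ changes it by at most $C\vartheta$. So in all cases $\varphi\circ\mathcal L$ has covering number at most $(C/\vartheta)^{CD}$ for $\vartheta\le1$. Take $\pi_i\propto c_i^2$ and apply Dudley's entropy integral. ∎

*Proof of Theorem 3.1.* Put $R_n=\sqrt n\,\delta_n$ and $e_i=\eta(\mathbf X_i)-\eta_n(\mathbf X_i)$, and let $\mathcal V$ be as in Proposition 4.3. The residual vector at $(\mathbf b,g)$ is $\boldsymbol\varepsilon-z$, where
$$z_i=(\mathbf b-\boldsymbol\beta)^T\mathbf Z_i+g(\mathbf X_i)-\eta(\mathbf X_i).$$
These vectors $z$ form an affine space $\mathcal A$. It contains $-\mathbf e$, and $N(\mathbf e)=O_P(R_n)$.

Condition on the covariates, symmetrize, and apply Lemma A.2 with $\mathcal L=\operatorname{span}(\mathcal A,\boldsymbol\varepsilon)$ and $c_i=1$. Since $R_n^2\ge K\log(en/K)$, we get for $r\ge R_n$
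$$\mathbb E\sup_{z\in\mathcal A,\,N(z)\le r,\,s\in J}\Big|Q(\boldsymbol\varepsilon,z,s)-Q(\boldsymbol\varepsilon,0,s)-\sum_i\Phi_s(z_i)\Big|\le CrR_n.$$
Use Markov's inequality at the radii $2^jMR_n$, $j\ge0$. With probability at least $1-C/M$, the deviation is at most $(c/2)\max\{N(z)^2,M^2R_n^2\}$ for all $z$ and $s$, with $c$ from Lemma A.1. Hence, uniformly on $\mathcal A\times J$,
$$cN(z)^2-O_P(R_n^2)\le Q(\boldsymbol\varepsilon,z,s)-Q(\boldsymbol\varepsilon,0,s)\le CN(z)^2+O_P(R_n^2).$$
It follows that $n^{-1}\inf_{\mathcal A}Q_0(\boldsymbol\varepsilon,z,s)\to\mathbb E\rho_0(\varepsilon/s)$ in probability. The limit is strictly decreasing, so the scale (2) is consistent. It also follows that
$$\sup\{N(z):z\in\mathcal A,\ Q(\boldsymbol\varepsilon,z,s)\le Q(\boldsymbol\varepsilon,-\mathbf e,s)+1\text{ for some }s\in J\}=O_P(R_n),\tag{A.1}$$
which proves the second assertion.

Let $\mathbb U$ be the matrix with rows $\mathbf U_i^T$. Let $\mathbb U'$ be a copy of $\mathbb U$ that is conditionally independent of the data given the $\mathbf X_i$. Let $\mathcal M$ be spanned by $\mathcal V$, $\mathbf e$ and the $q$ coordinates of $(\mathbf h^*(\mathbf X_i))_i$. Then $z=\mathbb U(\mathbf b-\boldsymbol\beta)+v$ with $v\in\mathcal M$.

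By symmetrization and Lemma A.2, $N(\mathbb U\theta+v)^2$ and $N(\mathbb U'\theta+v)^2$ are within $O_P(\sqrt{nK})$ of their common conditional mean given the $\mathbf X_i$, uniformly in $\|\theta\|=1$ and $v\in\mathcal M$. Subadditivity gives
$$4N(\mathbb U\theta+v)^2\ge N((\mathbb U-\mathbb U')\theta)^2-o_P(n).$$
For $M\ge1$ we have $\tau(u)\ge M^{-2}u^21\{|u|\le M\}$. So, by **C4** and the law of large numbers, w.h.p. the right side exceeds $cn$ for all unit $\theta$. Since $\tau(au)\ge\tau(a)\tau(u)$, w.h.p.
$$N(z)^2\ge cn\,\tau(\|\mathbf b-\boldsymbol\beta\|)\quad\text{for all }(\mathbf b,g).\tag{A.2}$$
This proves the last assertion. ∎

### A.2 A bound over near-minimizers

Fix a sequence $\kappa_n\to0$ and let $\mathcal B_n=\{x:N(x)^2\le\kappa_nn\}$. We call a bounded function $\omega\ge0$ a *modulus* if $\omega(u)\to\omega(0)=0$ as $u\to0$.

**Lemma A.3.** *(i) If $\varphi$ is bounded and continuous, there are $\gamma_n\to0$ such that, with probability $1-o(1/n)$,*
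$$\sup_{x\in\mathcal B_n,\,s\in J}\Big|\frac1n\sum_i\varphi\Big(\frac{\varepsilon_i-x_i}s\Big)-\mathbb E\varphi(\varepsilon/s)\Big|\le\gamma_n.$$
*(ii) If $V_i\ge0$ are uniformly integrable and $\omega$ is a modulus, then $\sup_{\mathcal B_n}n^{-1}\sum_iV_i\omega(x_i)=o_P(1)$.*

*Proof.* For fixed $\vartheta\in(0,1)$, each $x\in\mathcal B_n$ has at most $\kappa_nn/\vartheta^2=o(n)$ coordinates with $|x_i|>\vartheta$. Truncating the $V_i$ then gives (ii).

For (i), use the uniform continuity of $\varphi$ on compact sets. Apply Hoeffding's inequality to $\#\{i:|\varepsilon_i|>M\}$ and to $\sum_i\varphi(\varepsilon_i/s)$ for $s$ in a finite grid. The supremum then exceeds any fixed positive level with exponentially small probability. Let the level decrease slowly. ∎

Define $G(y,x,s)=Q(y,0,s)-Q(y,x,s)$, and note that $\partial_sQ=-s^{-1}\sum_i\zeta((y_i-x_i)/s)$. Apply Lemma A.3(i) to $\zeta_0$ and $\zeta_1$, together with Lemma A.1. We obtain $\gamma_n\to0$ and sets $\Omega_n$ with $\mathbb P(\boldsymbol\varepsilon\notin\Omega_n)=o(1/n)$ such that, for $y\in\Omega_n$, $x\in\mathcal B_n$ and $s\le s'$ in $J$,
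$$Q_0(y,x,s)-Q_0(y,x,s')\ge cn(s'-s),\tag{A.3}$$
$$|G(y,x,s)-G(y,x,s')|\le Cn\gamma_n(s'-s).\tag{A.4}$$

For a non-empty set $\mathcal T\subset\mathcal B_n$, put
$$F(y,s)=\inf_{x\in\mathcal T}Q(y,x,s),\qquad s(y)=\inf\{s\in J:F_0(y,s)\le m_n\},$$
with $s(y)=2$ if the last set is empty. The function $F$ is Lipschitz in $s\in J$. Also put $\widetilde s=s(\boldsymbol\varepsilon)$ and
$$\Delta(x,s)=Q(\boldsymbol\varepsilon,x,s)-F(\boldsymbol\varepsilon,s),\qquad w_i(x,s)=\psi\Big(\frac{\varepsilon_i-x_i}s\Big)-\psi\Big(\frac{\varepsilon_i}s\Big).$$
The following proposition is the main step. It assumes nothing about the dimension or entropy of $\mathcal T$.

**Proposition A.4.** *Assume **C1**, **C2** for both losses, and that $f$ is absolutely continuous. Let $\mathcal T\subset\mathcal B_n$ and $b_1,\dots,b_n\ge0$ be non-random, with*
$$\sum_ib_i^2=O(1),\qquad\max_ib_i\to0,\qquad\sup_{x\in\mathcal T}\sum_ib_i^2\tau(x_i)\to0.\tag{A.5}$$
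*Then, for signs $\xi_i$ independent of $\boldsymbol\varepsilon$,*
$$\sup_{x\in\mathcal T}\frac{|\sum_ib_i\xi_iw_i(x,\widetilde s)|}{\{1+\Delta(x,\widetilde s)\}^{1/2}}=o_P(1).$$

We use the maximal ergodic inequality of Hopf (1954). If $P$ is a Markov operator with invariant probability $\pi$ and $\chi\ge0$, then for $u>0$
$$\pi\Big(\sup_{k\ge1}\frac1k\sum_{j=0}^{k-1}P^j\chi>u\Big)\le\frac1u\int\chi\,d\pi.\tag{A.6}$$

*Proof.* By (A.5), $\sup_{\mathcal T}\sum_ib_i^2\omega(x_i)\to0$ for every modulus $\omega$.

(i) *A stationary chain.* Run the Metropolis algorithm independently in each coordinate, starting from $y^0=\boldsymbol\varepsilon$:
$$y_i^{j+1}=y_i^j+b_i\xi_i^j(1-I_i^j).$$
The $\xi_i^j$ are independent signs. The rejection indicator $I_i^j$ equals one when a fresh uniform variable is at most $\{1-f(y_i^j+b_i\xi_i^j)/f(y_i^j)\}^+$. By detailed balance, each $y^j$ has the law of $\boldsymbol\varepsilon$. Let $P$ be the transition operator.

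The rejection probability at $u$ is at most $\alpha_i(u)=\max_\pm\{1-f(u\pm b_i)/f(u)\}^+$. Since $\|f'\|_1=2f(0)<\infty$, we have $\mathbb E\alpha_i(\varepsilon)\le Cb_i$.

Choose $M_n\to\infty$ so slowly that $M_n\sup_{\mathcal T}\sum_ib_i^2\tau(x_i)^{1/2}\to0$, and let $\chi_1(y)=\sum_ib_i\{\alpha_i(y_i)-M_nb_i\}^+$. Then, uniformly in $y$ and $x\in\mathcal T$,
$$\sum_ib_i\alpha_i(y_i)\tau(x_i)^{1/2}\le\chi_1(y)+o(1).\tag{A.7}$$
Difference quotients of $f$ converge to $f'$ in $L^1$, and $f'=0$ almost everywhere on $\{f=0\}$. Hence
$$\mathbb E\chi_1(\boldsymbol\varepsilon)\le2\sum_ib_i^2\Big\{\int(|f'|-M_nf)^++o(1)\Big\}\to0.$$

(ii) *Linearization.* Write $s^j=s(y^j)$ and $S_i^k=\sum_{j<k}\xi_i^j$. The function $G$ is a sum of functions of the separate $y_i$. For $s\in J$, its derivatives in $y_i$ satisfy $|\partial_iG|\le C\tau(x_i)^{1/2}$ and $|\partial_i^2G|\le\omega(x_i)$ for some modulus $\omega$, because $\psi'$ is bounded and uniformly continuous.

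Let $x\in\mathcal T$ be any measurable function of $y^0$ and the signs, and define $\mathrm{Rem}_k$ by
$$G(y^k,x,s^0)=G(y^0,x,s^0)-\frac1{s^0}\sum_ib_iS_i^kw_i(x,s^0)+\mathrm{Rem}_k.\tag{A.8}$$
Replacing $y_i^k$ by $y_i^0+b_iS_i^k$ and then using Taylor's formula gives
$$|\mathrm{Rem}_k|\le C\sum_{j<k}\sum_ib_iI_i^j\tau(x_i)^{1/2}+\sum_ib_i^2(S_i^k)^2\omega(x_i).$$
By the Cauchy–Schwarz inequality and $\mathbb E(S_i^k)^4\le3k^2$, the mean of the last sum given $y^0$ is at most $Ck\sup_{\mathcal T}\{\sum_ib_i^2\omega(x_i)^2\}^{1/2}=k\,o(1)$.

For the $j$th term of the first sum, condition on $y^0$, all the signs, and the uniforms used before step $j$. This fixes $x$ and $y^j$, and $I_i^j$ has conditional mean at most $\alpha_i(y_i^j)$. Thus (A.7) yields
$$\mathbb E(|\mathrm{Rem}_k|\mid y^0)\le\sum_{j<k}P^j\chi_2(y^0),\qquad\mathbb E\chi_2(\boldsymbol\varepsilon)\to0,\tag{A.9}$$
where $\chi_2=C\chi_1+o(1)\ge0$ depends neither on $k$ nor on the choice of $x$.

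(iii) *The scale moves by $O(1/n)$ in one step.* If $s^1>s^0$, continuity gives $F_0(y^0,s^0)\le m_n\le F_0(y^1,s^1)$. So, when $y^1\in\Omega_n$, (A.3) implies
$$cn(s^1-s^0)^+\le\{F_0(y^1,s^0)-F_0(y^0,s^0)\}^+.$$
Insert a minimizer $x$ of $Q_0(y^0,\cdot,s^0)$ over $\mathcal T$. The right side is at most
$$2\Big|\sum_ib_i\xi_i^0\psi_0\Big(\frac{y_i^0-x_i}{s^0}\Big)\Big|+C\sum_ib_i^2+C\sum_ib_iI_i^0,$$
whose mean is $O(1)$, because $x$ is independent of the signs. Hence $\mathbb E(s^1-s^0)^+=O(1/n)$. Stationarity gives $\mathbb E(s^1-s^0)=0$, and therefore $\mathbb E|s^1-s^0|=O(1/n)$.

(iv) *The optimal value moves by $o(1)$ in one step.* Let $G^*(y,s)=\sup_{\mathcal T}G(y,x,s)$ and $H^j=G^*(y^j,s^j)$. Put
$$D^j=Cn\gamma_n|s^{j+1}-s^j|+2n1\{y^{j+1}\notin\Omega_n\}.$$
By (iii), $\mathbb ED^0\to0$. By (A.4) and $|G^*|\le n$,
$$|H^k-G^*(y^k,s^0)|\le\sum_{j<k}D^j.\tag{A.10}$$
Apply (A.8) with $k=1$ and a maximizer $x$ of $G(y^0,\cdot,s^0)$. We obtain
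$$H^1-H^0\ge-2\Big|\sum_ib_i\xi_i^0w_i(x,s^0)\Big|-|\mathrm{Rem}_1|-D^0.$$
Since $w_i^2\le C\tau(x_i)$, the right side tends to zero in $L^1$, by (A.5) and (A.9). Stationarity now gives
$$\mathbb E|H^1-H^0|=2\,\mathbb E(H^1-H^0)^-\to0.$$
Thus $\chi_3(y)=\mathbb E(|H^1-H^0|+D^0\mid y^0=y)$ satisfies $\mathbb E\chi_3(\boldsymbol\varepsilon)\to0$. Telescoping and (A.10) give, for every $k$,
$$\mathbb E\{G^*(y^k,s^0)-G^*(y^0,s^0)\mid y^0\}\le\sum_{j<k}P^j\chi_3(y^0).\tag{A.11}$$

(v) *All numbers of steps at once.* With $\mathbb E_\xi$ denoting expectation over the signs only, define
$$W(a)=\mathbb E_\xi\sup_{x\in\mathcal T}\Big\{a\sum_ib_i\xi_iw_i(x,\widetilde s)-\Delta(x,\widetilde s)\Big\}.$$
This function is convex and even, so it is non-decreasing on $[0,\infty)$.

Note that $s^0=\widetilde s$ and $G^*(y^0,s^0)-G(y^0,x,s^0)=\Delta(x,\widetilde s)$. Choose $x$ to maximize the sum of the first two terms on the right of (A.8). This choice depends only on $y^0$ and the signs. By (A.9) and (A.11),
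$$\mathbb E\Big[\sup_{x\in\mathcal T}\Big\{-\frac1{\widetilde s}\sum_ib_iS_i^kw_i(x,\widetilde s)-\Delta(x,\widetilde s)\Big\}\Bigm|\boldsymbol\varepsilon\Big]\le k\chi^*,$$
where $\chi^*=\sup_kk^{-1}\sum_{j<k}P^j(\chi_2+\chi_3)(\boldsymbol\varepsilon)$. By (A.6), $\chi^*=o_P(1)$.

The vector $(-S_i^k)_i$ has the law of $(\xi_i|S_i^k|)_i$, and Hölder's inequality gives $\mathbb E|S_i^k|\ge\sqrt{k/3}$. Jensen's inequality in the magnitudes $|S_i^k|$, together with $\widetilde s\le2$, yields $W(\sqrt{k/12})\le k\chi^*$. Taking $k=\lceil12a^2\rceil$, we get
$$W(a)\le13a^2\chi^*\quad\text{for all }a\ge1.\tag{A.12}$$

(vi) *Conclusion.* Fix $\vartheta\in(0,1)$. For $j\ge0$, let $\Xi_j$ be the supremum of $\sum_ib_i\xi_iw_i(x,\widetilde s)$ over the $x\in\mathcal T$ with $\Delta(x,\widetilde s)\le4^j$.

W.h.p. $13\chi^*\le\vartheta^2$. On this event, (A.12) with $a=2^j/\vartheta$ gives
$$\mathbb E_\xi\Xi_j\le\{W(a)+4^j\}/a\le2\vartheta2^j\quad\text{for all }j.$$
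By the Efron–Stein inequality and (A.5), $\operatorname{Var}_\xi\Xi_j\le4\sup_{\mathcal T}\sum_ib_i^2w_i^2=o(1)$, uniformly in $j$ and $\boldsymbol\varepsilon$. Summing Chebyshev's inequality over $j$ shows that w.h.p. $\Xi_j\le3\vartheta2^j$ for all $j$. The same holds with the signs reversed.

Each $x\in\mathcal T$ has $\Delta\le4^j$ for some $j$ with $2^j\le2(1+\Delta)^{1/2}$. So the supremum in the statement is at most $6\vartheta$ w.h.p. ∎

### A.3 Proof of Theorem 4.1

By Theorem 3.1, **C5** holds in both cases of **N2**. Also, **N1** implies $\sum_i\|\mathbf d_i\|^2=o_P(n)$, because $n\delta_n^2\ge1$.

Let $\mathbf v_i=(\mathbf U_i+\mathbf d_i)/\sqrt n$, and let $\mathbb V$ be the matrix with rows $\mathbf v_i^T$. Since $\mathbf h_n\in\mathcal S_n^q$, the elements of $\mathcal A$ are exactly the vectors
$$z=x+\mathbb Vt,\qquad x\in\mathcal V-\mathbf e,\quad t=\sqrt n(\mathbf b-\boldsymbol\beta).$$
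Choose $\delta_n'\to0$ with $\delta_n'/\delta_n\to\infty$ so slowly that **N1**, and **N2**(b) if assumed, still hold with $\delta_n'$ in place of $\delta_n$. Define
$$\mathcal T=\{x\in\mathcal V-\mathbf e:N(x)\le\sqrt n\,\delta_n'\},\qquad\Theta=\{(t,x):\|t\|\le\sqrt n\,\delta_n',\ x\in\mathcal T\}.$$
The set $\mathcal T$ depends only on the $\mathbf X_i$ and contains $-\mathbf e$ w.h.p. If it is empty, replace it by $\{0\}$.

Take $\kappa_n=\delta_n'$. Since $\sum_i\|\mathbf v_i\|^2=O_P(1)$, w.h.p. $x+\mathbb Vt\in\mathcal B_n$ throughout $\Theta$. By (A.1) and (A.2), w.h.p. every pair with $x\in\mathcal V-\mathbf e$ satisfies
$$Q(\boldsymbol\varepsilon,x+\mathbb Vt,s)\le Q(\boldsymbol\varepsilon,-\mathbf e,s)+1\text{ for some }s\in J\ \Longrightarrow\ (t,x)\in\Theta.\tag{A.13}$$

(i) *Expansion in $t$.* Let $\bar s$ be any random scale tending to 1 in probability, and put
$$\Psi=n^{-1/2}\sum_i\mathbf U_i\psi(\varepsilon_i),\qquad\Lambda(x,s)=n^{-1/2}\sum_i\mathbf U_iw_i(x,s).$$
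We claim that, uniformly on $\Theta$,
$$Q(\boldsymbol\varepsilon,x+\mathbb Vt,\bar s)=Q(\boldsymbol\varepsilon,x,\bar s)-t^T\Psi-\frac{t^T\Lambda(x,\bar s)}{\bar s}+\frac\lambda2t^T\mathbf At+o_P(1)(1+\|t\|^2).\tag{A.14}$$
Take non-random intervals $J_n$ shrinking to $\{1\}$ that contain $\bar s$ w.h.p.

The Hessian in $t$ is $\bar s^{-2}\sum_i\mathbf v_i\mathbf v_i^T\psi'((\varepsilon_i-z_i)/\bar s)$, with $z\in\mathcal B_n$. Uniform continuity of $\psi'$, Lemma A.3(ii) and $\sum_i\|\mathbf d_i\|^2=o_P(n)$ let us delete $z_i$ at a uniform cost $o_P(1)$. We may then replace $\bar s$ by 1, since $\mathbb E\sup_{J_n}|\psi'(\varepsilon/s)-\psi'(\varepsilon)|\to0$. By the law of large numbers, the Hessian is uniformly $\lambda\mathbf A+o_P(1)$.

The gradient at $t=0$, multiplied by $-\bar s$, equals
$$\Psi+\Lambda(x,\bar s)+\frac1{\sqrt n}\sum_i\mathbf d_i\psi(\varepsilon_i)+\frac1{\sqrt n}\sum_i\mathbf d_iw_i(x,\bar s)+\sum_i\mathbf v_i\{\psi(\varepsilon_i/\bar s)-\psi(\varepsilon_i)\}.$$
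Given the covariates, the third term is centred with variance $o_P(1)$. The fourth is uniformly $o_P(1)$ by **N1**, because $|w_i|\le C$ and $\sum_iw_i^2\le Cn\delta_n'^2$.

For the fifth, condition on the covariates and the $|\varepsilon_i|$. As $\psi$ is odd and $f$ is even, Lemma A.2 applies to the signs of the errors, with $D=1$, $B=O_P(1)$ and
$$r^2=\sum_i\|\mathbf v_i\|^2\sup_{s\in J_n}\{\psi(\varepsilon_i/s)-\psi(\varepsilon_i)\}^2=o_P(1).$$
So this term is $o_P(1)$ as well, and (A.14) follows.

(ii) *The term $\Lambda$.* Under **N2**(a), let $\bar s=\widetilde s$ and let $\rho$ be either loss. Lemma A.3(i) with $\varphi=\rho_0$ and Lemma A.1 show that $\widetilde s\to1$ in probability. Under **N2**(b), let $\bar s=\widehat\sigma$ and $\rho=\rho_1$. We show that
$$\sup_{x\in\mathcal T}\frac{\|\Lambda(x,\bar s)\|}{\{1+\Delta(x,\bar s)\}^{1/2}}=o_P(1).\tag{A.15}$$
Let $u_i$ and $u_i'$ be a fixed coordinate of $\mathbf U_i/\sqrt n$ and of its conditional copy.

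In case (a), put $b_i=|u_i-u_i'|$. Given the $\mathbf X_i$ and the $b_i$, the vector $(u_i-u_i')_i$ has the law of $(b_i\xi_i)_i$, and $\boldsymbol\varepsilon$ is independent of it with its original law. By **C4** and Lemma A.3(ii), $\sum_ib_i^2$ converges in probability to a constant, and the other two quantities in (A.5) converge in probability to zero. Every subsequence has a further one along which these limits hold almost surely. Applying Proposition A.4 conditionally gives (A.15) with $\sum_i(u_i-u_i')w_i$ in place of $\Lambda$.

To remove $u_i'$, use the data to select an $x$ that maximizes $|\sum_iu_iw_i|/(1+\Delta)^{1/2}$. Given the data, $\sum_iu_i'w_i(x,\widetilde s)$ is centred, with variance at most
$$C\sup_{x\in\mathcal T}\frac1n\sum_i\mathbb E(\|\mathbf U_i\|^2\mid\mathbf X_i)\,\tau(x_i)=o_P(1)$$
by Lemma A.3(ii). This proves (A.15) in case (a).

In case (b), let $B=(n^{-1}\sum_i\|\mathbf U_i\|^\nu)^{1/\nu}$. Hölder's inequality gives $(\sum_iu_i^2w_i^2)^{1/2}\le CB\delta_n'^{\,1-2/\nu}$ on $\mathcal T\times J$. Condition on $\boldsymbol\varepsilon$ and the $\mathbf X_i$, symmetrize, and apply Lemma A.2 with $\mathcal L=\operatorname{span}(\mathcal V,\mathbf e,\boldsymbol\varepsilon)$. This gives
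$$\mathbb E\sup_{\mathcal T\times J}\|\Lambda\|\le C\delta_n'^{\,1-2/\nu}\sqrt{K\log n}\to0,$$
so (A.15) holds again.

Combining (A.14) and (A.15), we have uniformly on $\Theta$
$$Q(\boldsymbol\varepsilon,x+\mathbb Vt,\bar s)-F(\boldsymbol\varepsilon,\bar s)=\Delta(x,\bar s)-t^T\Psi+\frac\lambda2t^T\mathbf At+o_P(1)\{1+\|t\|^2+\Delta(x,\bar s)\}.\tag{A.16}$$

(iii) *The $S$-scale.* Assume **N2**(a). The statements in this step hold w.h.p. Since $\widetilde s$ is interior to $J$, we have $F_0(\boldsymbol\varepsilon,\widetilde s)=m_n$. By (A.3), $F_0(\boldsymbol\varepsilon,s)<m_n$ for $s>\widetilde s$. As $\mathcal T\subset\mathcal A$, it follows that $\widehat\sigma\le\widetilde s$.

Definition (2) and the bound $|\partial_sQ_0|\le Cn$ on $J$ give $\inf_{\mathcal A}Q_0(\boldsymbol\varepsilon,z,\widehat\sigma)\le m_n$. Take $z$ whose value is within 1 of this infimum. By (A.13), it corresponds to a point of $\Theta$. The right side of (A.16) is bounded below by $-O_P(1)$ on $\Theta$, so $Q_0(\boldsymbol\varepsilon,z,\widetilde s)\ge m_n-O_P(1)$. By (A.3),
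$$0\le cn(\widetilde s-\widehat\sigma)\le Q_0(\boldsymbol\varepsilon,z,\widehat\sigma)-Q_0(\boldsymbol\varepsilon,z,\widetilde s)\le O_P(1).$$
Now let $\rho=\rho_1$. By (A.4), replacing $\widetilde s$ by $\widehat\sigma$ changes $Q(\boldsymbol\varepsilon,z,\cdot)$ by an amount not depending on $z$, up to an error $O_P(\gamma_n)$ that is uniform on $\mathcal B_n$.

(iv) *Minimization.* Let $\rho=\rho_1$ and $t^*=\lambda^{-1}\mathbf A^{-1}\Psi=O_P(1)$. In both cases of **N2**, we have shown that on $\Theta$ the objective $L_n$ equals
$$C_n+\Delta(x,\bar s)+\frac\lambda2(t-t^*)^T\mathbf A(t-t^*)+o_P(1)\{1+\|t-t^*\|^2+\Delta(x,\bar s)\},$$
where $C_n$ does not depend on $(t,x)$. By (A.13), w.h.p. the estimator lies in $\Theta$, and the infima in (3) and (5) may be taken within $\Theta$.

Since $\inf_{\mathcal T}\Delta=0$ and $\|t^*\|\le\sqrt n\,\delta_n'$ w.h.p., the infimum in (3) is $C_n+o_P(1)$. Hence (3) forces $\sqrt n(\widehat{\boldsymbol\beta}-\boldsymbol\beta)-t^*=o_P(1)$, which is (4). By **C4** and Lindeberg's theorem, $\Psi$ converges in law to $N(\mathbf 0,\mathbb E\psi^2(\varepsilon)\mathbf A)$, which gives the normal limit.

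The infimum at $t=0$ is $C_n+\Psi^T\mathbf A^{-1}\Psi/(2\lambda)+o_P(1)$. By Lemma A.3(i), the factor in (5) tends to $2\lambda/\mathbb E\psi^2(\varepsilon)$. This proves (5). ∎

### A.4 Proofs of Corollary 4.2 and Proposition 4.3

*Proof of Corollary 4.2.* We take $K$ of order $k$ and check **C3** and **N1**. A Hölder function of order $r\le\ell$ is uniformly within $O(k^{-r})$ of a spline (Schumaker, 1981, Chapter 6).

In case (i), take $a_n=k^{-r}$. Then
$$\delta_n^2\sum_i\|\mathbf d_i\|^2\le C\big(nk^{-2r-2r^*}+k^{1-2r^*}\log n\big)\to0,$$
because $k$ grows at least as a positive power of $n$.

In the other cases, each $\eta_j$ is a limit in probability of continuous functions, and hence of splines. So **C3** holds for some $a_n\to0$. In case (ii), $n^{-1/2}\sum_i\|\mathbf d_i\|\le C\sqrt n\,k^{-r^*}\to0$. In case (iv), $\mathbf d_i=\mathbf 0$.

In case (iii), take as the coefficient of each $B$-spline a value of $\mathbf h_j^*$ on its support. The error at $u$ is at most the variation of $\mathbf h^*_j$ on $[u-C/k,u+C/k]\cap[0,1]$, whose integral over $u$ is $O(1/k)$. Hence $n^{-1/2}\sum_i\mathbb E\|\mathbf d_i\|=O(\sqrt n/k)\to0$. ∎

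*Proof of Proposition 4.3.* Let $\Pi$ be the orthogonal projection onto $\mathcal V$, and put $\boldsymbol\varepsilon'=\boldsymbol\varepsilon-2\Pi\boldsymbol\varepsilon$. Given the covariates, $\boldsymbol\varepsilon'$ is standard normal, and it produces the same estimate as $\boldsymbol\varepsilon$.

Let $u_i$ be the first coordinate of $\mathbf A^{-1}\mathbf U_i/\sqrt n$. These variables are i.i.d., centred and independent of $\Pi$, with variance $a/n$ for some $a>0$. By (4),
$$D=\sum_iu_i\{\psi_1(\varepsilon_i)-\psi_1(\varepsilon_i')\}=o_P(1).$$
Since $\Pi\boldsymbol\varepsilon'=-\Pi\boldsymbol\varepsilon$ and $\mathbb E\varepsilon\psi_1(\varepsilon)=\lambda>0$, the mean of $D\,u^T\Pi\boldsymbol\varepsilon$ given the covariates is $2\lambda u^T\Pi u$.

The event $\|u\|^2\le2a$ holds w.h.p. On it, both factors of $D\,u^T\Pi\boldsymbol\varepsilon$ have bounded fourth moments, so the product, restricted to this event, tends to zero in $L^1$. Thus $u^T\Pi u=o_P(1)$. Since $u^T\Pi u\le\|u\|^2$ is uniformly integrable,
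$$\frac an\,\mathbb E\dim\mathcal V=\mathbb E\,u^T\Pi u\to0.$$

For the last claim, there are at least $\lfloor k/\ell\rfloor$ $B$-splines whose supports have disjoint interiors. Each is non-zero at some sample point with probability at least $1-e^{-n/(k+1)}$. Hence $\mathbb E\dim\mathcal V\ge c\min(k,n)$ for $k\ge\ell$, which forces $k=o(n)$. ∎

## References

Boente, G. and Martínez, A. M. (2021). A robust spline approach in partially linear additive models. arXiv:2107.12987.

Boente, G. and Martínez, A. M. (2024). Robust variable selection for partially linear additive models. arXiv:2401.10869.

Cattaneo, M. D., Jansson, M. and Newey, W. K. (2018). Alternative asymptotics and the partially linear model with many regressors. *Econometric Theory*, 34, 277–301.

Chatterjee, S. (2014). *Superconcentration and Related Topics*. Springer.

Donald, S. G. and Newey, W. K. (1994). Series estimation of semilinear models. *Journal of Multivariate Analysis*, 50, 30–40.

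Hopf, E. (1954). The general temporally discrete Markoff process. *Journal of Rational Mechanics and Analysis*, 3, 13–45.

Lei, L., Bickel, P. J. and El Karoui, N. (2018). Asymptotics for high dimensional regression M-estimates: fixed design results. *Probability Theory and Related Fields*, 172, 983–1079.

Louart, C. (2026). A central limit theorem for regularized M-estimators. arXiv:2608.15034.

Mammen, E. (1989). Asymptotics with increasing dimension for robust regression with applications to the bootstrap. *Annals of Statistics*, 17, 382–400.

Montanari, A. and Saeed, B. (2026). Topological trivialization in non-convex empirical risk minimization. arXiv:2602.14969.

Portnoy, S. (1985). Asymptotic behavior of M estimators of $p$ regression parameters when $p^2/n$ is large; II. Normal approximation. *Annals of Statistics*, 13, 1403–1417.

Schumaker, L. (1981). *Spline Functions: Basic Theory*. Wiley.

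Smucler, E. (2019). Asymptotics for redescending M-estimators in linear models with increasing dimension. *Statistica Sinica*, 29, 1065–1081.

Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9, 1135–1151.

van der Vaart, A. and Wellner, J. (1996). *Weak Convergence and Empirical Processes*. Springer.

Yohai, V. J. (1987). High breakdown-point and high efficiency robust estimates for regression. *Annals of Statistics*, 15, 642–656.
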